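# Exponential Lower Bounds and the Critical Width for the Lipschitz Constant of Deep Neural Networks in the Lazy Training Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Evangelidis and Krahmer bounded the local Lipschitz constant of all networks within spectral distance $R/\sqrt m$ of a Gaussian initialization, for smooth 1-Lipschitz activations and widths $m\gtrsim L^2\log m$. Their bound grows like $16^L$ in the depth $L$, and they left its improvement open. We show that it must remain exponential. Fix $R$, the smoothness, the domain and the input and output dimensions, and let $L$ be large and $m\ge L^2\log m$. If $m\le cR^2(L/\log L)^3$, there is an admissible activation, depending on $m$, for which rank-one perturbations raise the Lipschitz constant to $1.48^L$. A single activation suffices if the domain radius may be polynomial in $m$. Conversely, on the fixed domain every admissible activation gives at most $1.8^L$, and at most $L^{3/2}$ once $m\ge CR^2(L/\log L)^3$. For tanh and ELU we prove a stretched-exponential lower bound at $m\asymp L^2\log L$. The results hold with high probability and concern the worst network in the ball, which gradient descent need not find.

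## 1. Introduction

In the lazy regime, the weights of a wide network stay near their initialization (Chizat et al., 2019). Guarantees for trained networks are therefore often proved uniformly over a small ball of weights (Allen-Zhu et al., 2019; Cao & Gu, 2019). The Lipschitz constant is a natural target, since it governs the response to input perturbations.

Evangelidis & Krahmer (2026), henceforth EK, proved such a guarantee for smooth activations. Their Theorem 4.2 is independent of the width $m$ but exponential in the depth $L$. They name better depth dependence, possibly for specific activations, as an open direction.

The exponential factor looks like an artifact. Each layer preserves norms on average, and the activation is non-expansive. The perturbation sizes sum to about $LR/\sqrt m$, which tends to zero under EK's width assumption. At initialization, exponential factors have already been removed for sufficiently wide ReLU and tanh networks (Dirksen et al., 2026; Dick et al., 2026). Nevertheless, the exponential growth in the lazy class is real.

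### 1.1. Contribution

Unless stated otherwise, all parameters except $m$ and $L$ are fixed, $L$ is large, $m\ge L^2\log m$, and bounds hold with high probability.

1. We construct smooth activations for which the lazy class contains a network with Lipschitz constant at least $1.48^L$. Either the activation depends on $m$ and $m\le cR^2(L/\log L)^3$, or the activation is fixed and the domain radius is of order $m^4$.
2. We locate the critical width up to a constant factor. Above $CR^2(L/\log L)^3$, the Lipschitz constant is polynomial in $L$ for every admissible activation. The bound $1.8^L$ holds on both sides of this threshold.
3. We rule out polynomial depth dependence under EK's width assumption for every activation with $|\phi'(0)|=1$, including tanh and ELU.

**Comparison to existing bounds:** Table 1 summarizes the results. The best exponential base in EK's theorem lies between $1.48$ and $1.8$.

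*Table 1.* Worst Lipschitz constant in the lazy class on a fixed domain. Here $m_*=R^2(L/\log L)^3$, and all rows assume $m\gtrsim L^2\log m$.

| Result | Activation | Width | Bound |
|---|---|---|---|
| EK | every admissible | any | $O(L\,16^L)$ |
| Corollary 4.4(i) | one, depending on $m$ | $m\le cm_*$ | $\ge1.48^L$ |
| Corollary 4.4(ii) | every admissible | $m\ge Cm_*$ | $\le L^{3/2}$ |
| Corollary 4.4(iii) | every admissible | any | $\le1.8^L$ |
| Theorem 4.2 | unit slope at $0$ | $m\asymp L^2\log L$ | $\ge\exp(\Omega((L/\log L)^{1/3}))$ |

### 1.2. Organization

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the arguments, and Section 6 lists limitations. The appendices contain full proofs.

## 2. Related Work

**Theoretical works:** Geuchen et al. (2025) bounded the Lipschitz constant of random ReLU networks. Dirksen et al. (2026) found its order $\sqrt{d\log(eL)}$ for wide zero-bias networks on $\mathbb R^d$. Dick et al. (2026) obtained a depth-independent bound for tanh networks of width $m\gtrsim L^3$ in fixed dimension. These results concern initialization.

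Exponential growth is known for hand-chosen weights (Telgarsky, 2016), in the chaotic phase (Poole et al., 2016), and with normalization layers (Soleymani et al., 2026). None of these settings covers ours.

The perturbation scale $L^{-3/2}$ behind our threshold appears as a sufficient condition for stability of ReLU layer products in Allen-Zhu et al. (2019). The exponent $3/2$ also governs the resolvent blow-up of $R$-diagonal operators (Haagerup et al., 2010).

Our proofs borrow Gaussian conditioning (Bolthausen, 2014) and the idea of peeling layers inside a convex function (Golowich et al., 2018). Berlyand et al. (2026) also apply Gaussian comparison to deep random networks.

**Practical applications:** SeqLip (Virmaux & Scaman, 2018) starts from a relaxation that chooses the activation derivatives independently at all neurons. For our activations, the value of this relaxation is reached inside the lazy class once the signal is large enough.

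## 3. Preliminaries and Overview

### 3.1. Notation and Definitions

We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$, and $\odot$ for the coordinatewise product. For a set $T$, put $\operatorname{rad}(T)=\sup_{t\in T}\|t\|$.

The constants $c,C>0$ are universal. The constants $C_*,m_0,L_0$ may depend on $\beta,\Lambda,R,d_{\rm in},d_{\rm out}$ and on the number $\gamma$ of Theorem 4.1, but never on $m$, $L$ or $\phi$.

### 3.2. Network Architecture and Assumptions

We use EK's model,
$$f_\theta(x)=\sqrt m\,W_{L+1}\phi(W_L\cdots\phi(W_1x)\cdots),\qquad x\in\Lambda\mathbb B^{d_{\rm in}},$$
with $L$ hidden layers of width $m\ge3$ and output dimension $d_{\rm out}$.

**Assumption 3.1.** (Activation) The function $\phi$ is *admissible*: $\phi(0)=0$, $|\phi'|\le1$, and $\phi'$ is $\beta$-Lipschitz.

**Assumption 3.2.** (Initialization) All weights are independent $\mathcal N(0,1/m)$ variables.

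Both assumptions hold throughout. Where indicated, we also impose
$$m\ge L^2\log m.\tag{W}$$

### 3.3. Lazy Training and the Gate Relaxation

Put
$$\varepsilon=R/\sqrt m,\qquad\omega=\varepsilon^{2/3},\qquad\gamma_-=\sqrt{1+12/\pi^2}\approx1.4886,\qquad\gamma_+=1+\sqrt{2/\pi}\approx1.7979.$$

**Definition 3.3.** The lazy class consists of the networks with weights $W_\ell+\Delta_\ell$, where $\|\Delta_\ell\|\le\varepsilon$ for all $\ell\le L+1$. We denote by $K(\phi,\Lambda)$ the largest Lipschitz constant on $\Lambda\mathbb B^{d_{\rm in}}$ in this class.

Equivalently, $K(\phi,\Lambda)$ is the supremum of the Jacobian norm $\|J(x)\|$ over the class and the domain. We call the values of $\phi'$ at the neurons *gates*. For $0\le s<L$, the gate relaxation after layer $s$ is
$$\Gamma_s(v)=\sqrt m\,\max_{D_{s+1},\dots,D_L}\|W_{L+1}D_LW_L\cdots D_{s+1}W_{s+1}v\|,$$
where the $D_\ell$ are diagonal with entries in $[-1,1]$.

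## 4. Main Results

### 4.1. Lower Bounds in the Lazy Class

**Theorem 4.1.** *Fix $\beta,\Lambda,R>0$ and $1<\gamma<\gamma_-$. Suppose that $m\ge m_0$ and (W) holds. There are admissible $C^\infty$ activations $\phi^*$, depending only on $\beta$, and $\phi^{(m)}$, depending only on $\beta$ and $m$, such that the following hold with probability at least $1-C_*m^{-1/2}$.*

*(a) $K(\phi^*,10m^4/\beta)\ge c\sqrt m\,\gamma^L$.*

*(b) If $L>n:=\lceil41\,\omega^{-1}\log m\rceil$, then $K(\phi^{(m)},\Lambda)\ge c\sqrt m\,\gamma^{L-n}$.*

*The perturbations have rank at most one in each layer. For $\gamma=1.01$, both activations can be taken nondecreasing.*

Because of the rank bound, the theorem also applies to the smaller Frobenius ball of Cao & Gu (2019). Part (a), with $m$ polynomial in $L$, excludes any bound that is subexponential in $L$ and polynomial in $\Lambda$ and $m$, even for one fixed activation.

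Standard activations exhibit slower, but still superpolynomial, growth.

**Theorem 4.2.** *Let $|\phi'(0)|=1$ and $R>0$. If $m\ge m_0$ and (W) holds, then with probability at least $1-C_*m^{-1/2}$,*
$$K(\phi,\Lambda)\ge cRL\,e^{\omega L/16}.$$

For $m\asymp L^2\log L$, the exponent has order $R^{2/3}(L/\log L)^{1/3}$.

### 4.2. Upper Bounds in the Lazy Class

**Theorem 4.3.** *Let $\phi$ be admissible and $R\ge0$.*

*(a) Let $\max\{2,d_{\rm in},d_{\rm out},R^2\}\le p\le m$ and $G=\exp\big(\frac{Lp}{2m}+\frac{3LR}{\sqrt p}\big)$. With probability at least $1-(3L+2)e^{-p}$,*
$$K(\phi,\Lambda)\le C\sqrt p\,G\,\exp\Big(C\beta\Lambda\,G\,L\sqrt{\tfrac{\log m}{m}}\Big).$$

*(b) If $m\ge\max\{d_{\rm in},d_{\rm out}\}$, then $\mathbb EK(\phi,\Lambda)\le3\sqrt m\,\gamma_+^L\,e^{2(L+1)\varepsilon}$.*

Take $R=0$ and $p=3\log L$ in part (a). Under (W) and with fixed parameters, the initial network then has Lipschitz constant $O(\sqrt{\log L})$ with high probability. The growth in Theorem 4.1(b) is therefore caused by the perturbation.

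### 4.3. The Critical Width

**Corollary 4.4.** *Fix $\beta,\Lambda,R>0$, let $L\ge L_0$, assume (W), and put $m_*=R^2(L/\log L)^3$.*

*(i) If $m\le cm_*$, then $K(\phi^{(m)},\Lambda)\ge1.48^L$ with probability at least $1-C_*m^{-1/2}$.*

*(ii) If $m\ge1000\,m_*$, then each admissible $\phi$ satisfies $K(\phi,\Lambda)\le CRL\,e^{3.5\omega L}\le L^{3/2}$ with probability at least $1-e^{-L}$.*

*(iii) Each admissible $\phi$ satisfies $K(\phi,\Lambda)\le1.8^L$ with probability at least $1-e^{-cL}$.*

A constant factor in the width thus separates polynomial from exponential growth. For $|\phi'(0)|=1$, part (ii) matches Theorem 4.2 up to the constants in the prefactor and the exponent.

## 5. Key Ideas and Proof Ingredients

### 5.1. Amplifying the Signal and Steering the Gates

Our activations have slope one except on short, widely spaced intervals, where the slope sweeps through $[-1,1]$. The perturbation acts in two stages.

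First, it pushes the forward signal along a backpropagated direction. Let $r$ be the norm of the signal and $\alpha$ its component in that direction. Per layer, $\alpha$ gains about $\varepsilon r$ and $r^2$ gains about $\alpha^2$. This feedback produces growth at rate $\varepsilon^{2/3}$, much faster than $\varepsilon$. After $O(\omega^{-1}\log m)$ layers, the signal is polynomially large in $m$.

Second, once the signal is large, a tiny relative perturbation can move every pre-activation to a point with any prescribed slope. Suitable gates then align the tangent vector with the top singular vector of the next layer, gaining a constant factor each time.

### 5.2. Controlling the Reachable Sets

For the upper bounds, we follow the sets of all reachable signals and tangent vectors. We measure them by an $L^p$ version of Gaussian width. A random layer multiplies this quantity by about $1+p/m$, and the perturbation by about $1+R/\sqrt p$. Balancing the two gives the rate $\omega$. As long as the signal has been amplified by at most a small power of $m$, the gates contribute little.

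## 6. Concluding Remarks

EK's lazy-training bound cannot be made subexponential in depth under its stated assumptions. It becomes polynomial at widths of order $R^2(L/\log L)^3$.

Our exponential examples use specially built activations, and either the activation or the domain depends on the width. We do not know whether exponential growth can occur with both fixed. For tanh below the critical width, a gap remains between our lower and upper bounds. The exact base and the constant in the threshold are also open. Finally, our perturbations are adversarial, and we make no claim that training produces them.

## A. Gaussian Processes and Comparison Inequalities

Below, $g,g'$ are independent standard Gaussian vectors and $N$ is standard normal. All processes are continuous on compact index sets.

We use Gaussian concentration: if $F$ is $b$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+bu)\le e^{-u^2/2}$. We also use that the norm of an $m\times m$ weight matrix tends to $2$ in probability (Bai & Silverstein, 2010, Chapter 5). By concentration, a fixed deviation from $2$ has probability exponentially small in $m$.

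**Theorem A.1.** (Sudakov–Fernique; Adler & Taylor, 2007, Theorem 2.2.3) *If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then*
$$\mathbb E\sup_t(X_t+a_t)\le\mathbb E\sup_t(Y_t+a_t)$$
*for bounded deterministic offsets $a_t$.*

For a compact set $T\ni0$, define
$$M_p(T)=\Big(\mathbb E_g\big(\sup_{t\in T}\langle g,t\rangle\big)^p\Big)^{1/p}.$$
This quantity is monotone under inclusion, subadditive under Minkowski sums, and invariant under coordinate sign changes. The next lemma collects standard consequences. Part (iii) is due to Gordon (1985).

**Lemma A.2.** *Let $q\ge p\ge2$, and let $T\ni0$ be compact.*

*(i) If the processes in Theorem A.1 vanish at a common index, then $\|\sup X\|_{L^p}\le\|\sup Y\|_{L^p}$.*

*(ii) We have $M_p(\mathbb B^k)\le\sqrt{k+p}$, $\operatorname{rad}(T)\le3M_p(T)/\sqrt p$, and $M_q(T)\le C\sqrt{q/p}\,M_p(T)$.*

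*(iii) For a standard Gaussian matrix $\bar W$, a compact set $U$ and a continuous function $a$,*
$$\mathbb E\sup_{u\in U,\,t\in T}\{\langle u,\bar Wt\rangle+a(u)\}\le\operatorname{rad}(U)M_1(T)+\mathbb E\sup_{u\in U,\,t\in T}\{\|t\|\langle g',u\rangle+a(u)\}.$$

*Proof.* (i) Give the common index the offset $s\ge0$. This yields $\mathbb E(\sup X-s)_+\le\mathbb E(\sup Y-s)_+$. Integrate against $p(p-1)s^{p-2}\,ds$.

(ii) The first claim follows from the even moments of $\|g\|$. The second follows from $\|N_+\|_{L^p}\ge\sqrt p/3$. Concentration gives $M_q(T)\le M_1(T)+C\sqrt q\operatorname{rad}(T)$, which proves the third.

(iii) By Jensen's inequality, adding an independent term $\|u\|\|t\|N$ does not decrease the left side. Compare the resulting process with $\|u\|\langle g,t\rangle+\|t\|\langle g',u\rangle$. The variances agree, and the first covariance exceeds the second by
$$(\|u\|\|u'\|-\langle u,u'\rangle)(\|t\|\|t'\|-\langle t,t'\rangle)\ge0.$$
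Apply Theorem A.1. ∎

## B. Establishing the Lower Bounds

Replacing $(\phi,\Lambda)$ by $(\beta\phi(\cdot/\beta),\beta\Lambda)$ leaves $K$ unchanged, so we assume $\beta=1$. Throughout this appendix, $m\ge m_0$ and (W) holds.

For an input $x$ and a unit direction $v_0$, we write $h_\ell$ for the output of layer $\ell$ of the perturbed network. Its derivative in direction $v_0$ is $v_\ell$, and $h_0=x$.

### B.1. The Activations

Fix a $C^\infty$ function $\eta$ supported in $[0,5]$, with range $[0,2]$ and $|\eta'|\le1$. For $P\ge10$, define
$$\phi_P(t)=\int_0^t\Big(1-\sum_{j\ge1}\eta(|s|-Pj^2)\Big)\,ds.$$
The bumps are disjoint, so $\phi_P$ is admissible. We take $\phi^*=\phi_{10}$ and $\phi^{(m)}=\phi_m$.

**Lemma B.1.** *For every $t\in\mathbb R$:*

*(i) $|\phi_P(t)-t|\le10\min\{|t|/P,\sqrt{|t|/P}\}$.*

*(ii) There is a $t'$ with $\phi_P'(t')=1$, $|t'|\le|t|$ and $|t'-t|\le5|t|/P$.*

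*(iii) On each side of $t$, the derivative $\phi_P'$ takes every value in $[-1,1]$ within distance $4(P+\sqrt{P|t|})$.*

*Proof.* By symmetry, let $t\ge0$, and put $j=\lfloor\sqrt{t/P}\rfloor$. At most $j$ bumps start in $[0,t]$, and each has integral at most $10$. This proves (i).

For (ii), move $t$ to $Pj^2$ if it lies in a bump, and otherwise leave it unchanged.

For (iii), bump $j+1$ lies to the right of $t$, within distance $2Pj+P+5$. If $j\ge2$, bump $j-1$ lies to the left, within distance $4Pj$. If $j\le1$, then $t<4P$, and the first negative bump lies within distance $t+P+5\le2\sqrt{Pt}+2P$. ∎

### B.2. Amplifying the Signal

**Lemma B.2.** *Let $\phi$ be $\phi_m$ or the identity. Let $n\le L$, and let $b_n\in\mathbb R^m$ be a unit vector independent of $W_1,\dots,W_n$. With probability at least $1-3n/m$, there are an input with $\|x\|=\Lambda$, a unit vector $v_0$, and perturbations $\Delta_1,\dots,\Delta_n$ of rank at most one and norm at most $\varepsilon$ such that*
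$$\|h_n\|\ge c\Lambda e^{\omega n/8},\qquad\langle b_n,h_n\rangle\ge c\Lambda\varepsilon n\,e^{\omega n/16},\qquad\|v_n\|\ge c.$$
*All these objects depend only on $b_n,W_1,\dots,W_n$.*

*Proof.* **Step 1: Conditioning.** For $\ell=n,\dots,1$, put $\chi_\ell=\|W_\ell^\top b_\ell\|$ and $b_{\ell-1}=W_\ell^\top b_\ell/\chi_\ell$. Then
$$W_\ell=\chi_\ell b_\ell b_{\ell-1}^\top+W_\ell^\perp,\qquad W_\ell^\perp=(I-b_\ell b_\ell^\top)W_\ell.\tag{1}$$
The vector $b_\ell$ is independent of $W_\ell$, and the recursion uses $W_\ell$ only through $W_\ell^\top b_\ell$. Hence, given all $b_\ell$ and $\chi_\ell$, the matrices $W_\ell^\perp$ are independent. Each is distributed as the projection of a fresh weight matrix onto $b_\ell^\perp$.

**Step 2: Construction.** Take $v_0=b_0$ and $x=\Lambda b_0$, and write $r_\ell=\|h_\ell\|$. Given $h_{\ell-1}$, set
$$y_\ell=W_\ell h_{\ell-1}+\tfrac34\varepsilon r_{\ell-1}b_\ell.$$
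Obtain $z_\ell$ by applying Lemma B.1(ii) to each coordinate of $y_\ell$. For the identity activation, take $z_\ell=y_\ell$. Define
$$\Delta_\ell=(z_\ell-W_\ell h_{\ell-1})h_{\ell-1}^\top/r_{\ell-1}^2.$$
Then $h_\ell=\phi(z_\ell)$, all gates equal one, and $v_\ell=(W_\ell+\Delta_\ell)v_{\ell-1}$.

Let $\nu=3\sqrt{\log m/m}$. Conditionally, $h_{\ell-1}$ and $v_{\ell-1}$ are independent of $W_\ell^\perp$. By concentration, outside probability $3n/m$, all the numbers
$$\chi_\ell\ \ (\ell\ge2),\qquad\|W_\ell^\perp h_{\ell-1}\|/r_{\ell-1},\qquad\|W_\ell^\perp v_{\ell-1}\|/\|v_{\ell-1}\|$$
lie in $[1-\nu,1+\nu]$, and $\chi_1\le1+\nu$.

On this event, $\|y_\ell\|\le2r_{\ell-1}$. Lemma B.1 gives
$$\|z_\ell-y_\ell\|+\|h_\ell-z_\ell\|\le30r_{\ell-1}/m\le\varepsilon r_{\ell-1}/4.$$
In particular, $\|\Delta_\ell\|\le\varepsilon$.

**Step 3: Growth.** Put $\mu=1-\nu-\varepsilon$, $\alpha_0=0$, and $\alpha_\ell=\langle b_\ell,h_\ell\rangle$ for $\ell\ge1$. By (1) and induction, $\alpha_\ell\ge0$ and
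$$\alpha_\ell\ge\mu\alpha_{\ell-1}+\tfrac\varepsilon2r_{\ell-1},\qquad r_\ell\ge\mu\sqrt{r_{\ell-1}^2+\alpha_{\ell-1}^2},\qquad\|v_\ell\|\ge\mu\|v_{\ell-1}\|.$$
Condition (W) gives $\mu^L\ge e^{-7}$, which proves the claim about $v_n$.

Moreover, $\alpha_\ell\ge\Lambda\mu^\ell a_\ell$ and $r_\ell\ge\Lambda\mu^\ell\varrho_\ell$, where
$$a_\ell=a_{\ell-1}+\tfrac\varepsilon2\varrho_{\ell-1},\qquad\varrho_\ell^2=\varrho_{\ell-1}^2+a_{\ell-1}^2,\qquad(a_0,\varrho_0)=(0,1).$$
Both sequences are nondecreasing. For $k=\lceil3/\omega\rceil\le4/\omega$, we therefore have $a_{\ell+k}\ge k\varepsilon\varrho_\ell/2$ and
$$\varrho_{\ell+2k}^2\ge(1+k^3\varepsilon^2/4)\varrho_\ell^2\ge e^2\varrho_\ell^2.$$
Thus $\varrho_\ell\ge e^{\omega\ell/8-1}$. Finally, the arithmetic–geometric mean inequality gives
$$a_n=\tfrac\varepsilon2\sum_{\ell<n}\varrho_\ell\ge\tfrac{\varepsilon n}2e^{\omega(n-1)/16-1}.\qquad∎$$

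### B.3. Steering the Gates

Write $\Pi_{k,\ell}=W_\ell\cdots W_{k+1}$, with $\Pi_{\ell,\ell}=I$.

**Lemma B.3.** *Let $\phi=\phi_P$ and $0\le s<L$. Suppose that the input, its direction and the first $s$ perturbations have been chosen independently of the later weights. Assume $\rho:=\|h_s\|\ge Pm^4$. With conditional probability at least $1-CL/m$, there are $\Delta_{s+1},\dots,\Delta_L$ of rank at most one and norm at most $44m^{-7/4}\le\varepsilon$ for which $\|J(x)\|\ge\Gamma_s(v_s)$.*

*Proof.* **Step 1: A good event.** As a function of $\ell>k$, the quantity $\|\Pi_{k,\ell}\|_{\rm F}^2$ is a nonnegative martingale with mean at most $m$. Likewise, $\|\Pi_{s,\ell}h_s\|^2/\rho^2$ is a martingale with mean one and variance at most $(1+2/m)^L-1\le4L/m$.

Doob's inequalities and a union bound over $k$ show that, outside probability $CL/m$,
$$\|\Pi_{k,\ell}\|\le m,\qquad\rho/2\le\|\Pi_{s,\ell}h_s\|\le2\rho\qquad(s\le k\le\ell\le L).$$
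The rest of the proof is deterministic.

**Step 2: Realizing the gates.** Fix maximizers $D_\ell$ in $\Gamma_s(v_s)$. At layer $\ell$, put $y=W_\ell h_{\ell-1}$. By Lemma B.1(iii), we can choose a vector $e_\ell$ with
$$\operatorname{diag}\phi'(y+e_\ell)=D_\ell,\qquad|e_{\ell,i}|\le4\big(P+\sqrt{P|y_i|}\big).$$
The sign of each coordinate $e_{\ell,i}$ is free. Set $\Delta_\ell=e_\ell h_{\ell-1}^\top/\|h_{\ell-1}\|^2$.

We prove by induction that $q_\ell:=h_\ell-W_\ell h_{\ell-1}$ satisfies $\|q_\ell\|\le13\rho m^{-7/4}$, whatever signs are chosen. We have
$$y=\Pi_{s,\ell}h_s+\sum_{s<k<\ell}\Pi_{k,\ell}q_k,$$
and a similar formula holds for $h_{\ell-1}$. Since $L\le\sqrt m$, each error sum has norm at most $13\rho m^{-1/4}\le\rho/4$. Hence $\|h_{\ell-1}\|\ge\rho/4$ and $\|y\|\le3\rho$.

Using $P\le\rho m^{-4}$ and $\|y\|_1\le3\rho\sqrt m$, we obtain
$$\|e_\ell\|\le4P\sqrt m+4\sqrt{P\|y\|_1}\le11\rho m^{-7/4}.$$
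For $z=y+e_\ell$, we have $\|z\|\le4\rho$. Lemma B.1(i) and $P\ge10$ give
$$\|\phi(z)-z\|\le\sqrt{P\|z\|_1}\le2\rho m^{-7/4}.$$
This closes the induction and shows that $\|\Delta_\ell\|\le44m^{-7/4}$.

**Step 3: Choosing the signs.** Let $b_L=\sqrt m\,W_{L+1}^\top\zeta$ and $b_{\ell-1}=W_\ell^\top D_\ell b_\ell$. Choose the unit vector $\zeta$ so that $\langle b_s,v_s\rangle=\Gamma_s(v_s)$. Since $v_\ell=D_\ell(W_\ell+\Delta_\ell)v_{\ell-1}$,
$$\langle b_\ell,v_\ell\rangle-\langle b_{\ell-1},v_{\ell-1}\rangle=\langle D_\ell b_\ell,e_\ell\rangle\,\frac{\langle h_{\ell-1},v_{\ell-1}\rangle}{\|h_{\ell-1}\|^2}.$$
Choose the signs of $e_\ell$ to make the right side nonnegative. Then $\|J(x)\|\ge\langle b_L,v_L\rangle\ge\Gamma_s(v_s)$. ∎

### B.4. Growth of the Gate Relaxation

**Lemma B.4.** *For a fixed vector $v$ and $1<\gamma<\gamma_-$, with probability at least $1-C_*L/m$,*
$$\Gamma_s(v)\ge c\sqrt m\,\gamma^{L-s}\|v\|.$$
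*For $\gamma=1.01$, this remains true when the gates are restricted to $\{0,1\}$.*

*Proof.* Relabel so that $s=0$, and assume $\|v\|=1$. Fix a small $\delta>0$ depending on $\gamma$. Each approximation below is within $\delta$, outside probability $C_*/m$.

For $2\le\ell\le L$, let $\xi_\ell$ be a top unit eigenvector of $W_\ell^\top W_\ell$, with a random sign. Let $\xi_{L+1}$ be the normalized first row of $W_{L+1}$. Starting from $y_1=W_1v$, define
$$D_\ell=\operatorname{diag}\operatorname{sign}(y_\ell\odot\xi_{\ell+1}),\qquad y_{\ell+1}=W_{\ell+1}D_\ell y_\ell.$$

**Step 1: Alignment.** For $2\le\ell\le L$, the orthogonal polar factor of $W_\ell$ is Haar distributed and independent of $W_\ell^\top W_\ell$. The vector $D_{\ell-1}y_{\ell-1}$ does not depend on this factor. Thus, for every $\ell\le L$, the vectors $u=y_\ell/\|y_\ell\|$ and $\xi=\xi_{\ell+1}$ are independent and uniform on the sphere.

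Write them as normalized Gaussian vectors. Chebyshev's inequality then gives
$$\alpha:=\langle\xi,D_\ell u\rangle=\sum_i|u_i\xi_i|\approx2/\pi.$$

**Step 2: Gain per layer.** Let $\ell<L$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $W_{\ell+1}^\top W_{\ell+1}$. Given $y_\ell$, $\xi$ and these eigenvalues, the remaining eigenvectors form a Haar frame of $\xi^\perp$. Therefore
$$\frac{\|y_{\ell+1}\|^2}{\|y_\ell\|^2}\overset{d}{=}\alpha^2\mu_1+(1-\alpha^2)\sum_{j\ge2}\mu_j\zeta_j^2,$$
where $\zeta$ is uniform on the unit sphere of $\mathbb R^{m-1}$.

We have $\mu_1\approx4$. The last sum has conditional mean $(\|W_{\ell+1}\|_{\rm F}^2-\mu_1)/(m-1)\approx1$ and conditional variance at most $C\mu_1^2/m$. The ratio is thus at least $1+12/\pi^2-C\delta\ge\gamma^2$.

Finally, $\|y_1\|\approx1$, and the first row of $W_{L+1}$ has norm close to one. Step 1 at $\ell=L$ and a union bound give $\Gamma_0(v)\ge\frac12\sqrt m\,\gamma^{L-1}$.

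**Step 3: Gates in $\{0,1\}$.** Split the hidden layers into an initial block of between 1 and 15 matrices, followed by blocks of 15. Use identity gates within blocks. The initial block approximately preserves $\|v\|$.

The product $Q$ of a later block is orthogonally invariant on both sides. To bound its norm, apply (1) to its 15 factors and propagate $b_0$ through them. The component along $b_\ell$ remains close to one, so the squared norm increases by approximately one at each factor. Hence $\|Q\|\ge4-C\delta$.

Before each later block, keep exactly the coordinates with $u_i\xi_i>0$, where $\xi$ is a top right singular vector of $Q$ with a random sign. Do the same before the output layer, with $\xi=\xi_{L+1}$. As in Step 1, the alignment is $\sum_i(u_i\xi_i)_+\approx1/\pi$. Each later block therefore gains at least $4/\pi-C\delta>1.01^{15}$. ∎

### B.5. Proof of Theorem 4.1

For (a), let $v_0$ be a fixed unit vector and $x=10m^4v_0$. Apply Lemmas B.3 and B.4 with $s=0$ and $P=10$.

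For (b), apply Lemma B.2 with a fixed unit vector $b_n$. It gives $\|v_n\|\ge c$ and
$$\|h_n\|\ge c\Lambda m^{41/8}\ge m^5.$$
These vectors are independent of the later weights. Now apply Lemmas B.3 and B.4 with $s=n$ and $P=m$.

The total failure probability is at most $C_*L/m\le C_*m^{-1/2}$.

For nondecreasing activations, replace $\eta$ by $\eta/2$. Lemmas B.1–B.3 remain valid with gates in $[0,1]$, and the second claim of Lemma B.4 completes the proof. ∎

### B.6. Proof of Theorem 4.2

At $x=0$, every gate equals $\phi'(0)=\pm1$. Up to sign, the Jacobian is therefore that of the linear network.

Apply Lemma B.2 to the identity activation, with $n=L$, $\Lambda=1$, and $b_L$ the normalized first row of $W_{L+1}$. This row has norm at least $1/2$ outside probability $1/m$. Hence
$$\|J(0)\|\ge\tfrac12\sqrt m\,\langle b_L,h_L\rangle\ge cRL\,e^{\omega L/16}.\qquad∎$$

## C. Establishing the Upper Bounds

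For a compact set $T\ni0$ and an independent weight matrix $W$ with $m$ rows, put
$$T^+=WT+\varepsilon\operatorname{rad}(T)\mathbb B^m.$$
This set contains $(W+\Delta)T$ whenever $\|\Delta\|\le\varepsilon$.

In C.1–C.3, $p$ is as in Theorem 4.3(a), and
$$\lambda=\sqrt{1+p/m}\,(1+3R/\sqrt p),\qquad\kappa=6\sqrt{\log m/(pm)}.$$
Note that $\lambda^L\le G$.

Let $S_\sigma(t)=\operatorname{sign}(t)(|t|-\sigma)_+$ act coordinatewise. We call $Z\subset\mathbb R^m$ *$A$-flat* if $\|S_{\kappa A}z\|\le12A/\sqrt m$ for every $z\in Z$.

### C.1. One Perturbed Linear Layer

**Lemma C.1.** *We have $\|M_p(T^+)\|_{L^p}\le\lambda M_p(T)$. If $A\ge M_p(T)$, then $T^+$ is $A$-flat with probability at least $1-e^{-p}$.*

*Proof.* The vector $W^\top g$ has the law of $\|g\|g'/\sqrt m$. Hence
$$\|M_p(WT)\|_{L^p}\le\sqrt{1+p/m}\,M_p(T).$$
With $r=\operatorname{rad}(T)$, the added ball contributes at most $\varepsilon r\sqrt{m+p}$. Lemma A.2(ii) proves the first claim.

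For the second claim, $r\le3A/\sqrt p$, so $\sigma:=\kappa A\ge2r\sqrt{\log m/m}$. We use the identity
$$\|S_\sigma z\|=\sup_{\|u\|\le1}\{\langle u,z\rangle-\sigma\|u\|_1\}.$$
Lemma A.2(iii) and the bound $\mathbb E(|N|-a)_+^2\le e^{-a^2/2}$ give
$$\mathbb E\sup_{t\in T}\|S_\sigma(Wt)\|\le\frac A{\sqrt m}+\mathbb E\|S_\sigma(rg'/\sqrt m)\|\le\frac A{\sqrt m}+\frac rm.$$
Concentration adds at most $r\sqrt{2p/m}$ outside probability $e^{-p}$. The ball adds at most $\varepsilon r$. Since $R^2\le p$, the total is at most $12A/\sqrt m$. ∎

### C.2. The Effect of the Gates

**Lemma C.2.** *For $a\in[-1,1]$ and $k\ge0$, let $\mathcal D=\{D\in[-1,1]^m:\|D-a\mathbf 1\|_1\le k\}$. Every compact $Y\ni0$ satisfies*
$$M_p(\mathcal D\odot Y)\le(1+Ck\log m/p)M_p(Y).$$

*Proof.* First let $a=1$ and $k=2j$, with $j\ge1$ an integer. Then $\mathcal D$ is the convex hull of $H\le(m+1)^j$ sign vectors. By convexity and sign invariance, for $q=\max\{p,\log H\}$,
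$$M_p(\mathcal D\odot Y)\le H^{1/q}M_q(Y)\le(1+C\log H/p)M_p(Y).$$
The last step uses Lemma A.2(ii) if $\log H>p$.

For other $k\ge2$, round up to an even integer. For $k<2$, write $D=(1-k/2)\mathbf 1+(k/2)D'$, where $D'$ belongs to the set with $k=2$, and use subadditivity. The case $a=-1$ is symmetric.

For $|a|<1$, put $t=(1+a)/2$ and decompose
$$D=t\Big(\mathbf 1-\frac{(a\mathbf 1-D)_+}{t}\Big)-(1-t)\Big(\mathbf 1-\frac{(D-a\mathbf 1)_+}{1-t}\Big).$$
Both bracketed vectors lie in $[-1,1]^m$. Their $\ell_1$ distances from $\mathbf 1$ are at most $k/t$ and $k/(1-t)$. Apply the case $a=1$ to each. ∎

**Lemma C.3.** *Let $Y,Z\subset\mathbb R^m$ be compact and contain $0$. Suppose that $Z$ is $A$-flat with $M_p(Z)\le A$, where $A>0$, and that $Y$ is $B$-flat. Then*
$$M_p(\phi'(Z)\odot Y)\le M_p(Y)+C\beta\kappa A\,(M_p(Y)+B).$$

*Proof.* Put $\sigma=\kappa A$, $\tau=\kappa B$ and $\psi(t)=\phi'(t)-\phi'(S_{2\sigma}t)$. Then $|\psi|\le2\beta\sigma$, and $\psi$ is $2\beta$-Lipschitz. Decompose
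$$\phi'(z)\odot y=\phi'(S_{2\sigma}z)\odot y+\psi(z)\odot S_\tau y+\psi(z)\odot(y-S_\tau y).\tag{2}$$

**First term in (2):** The inequality $(|t|-2\sigma)_+\le(|t|-\sigma)_+^2/(4\sigma)$ and flatness give
$$\|\phi'(S_{2\sigma}z)-\phi'(0)\mathbf 1\|_1\le k:=\frac{36\beta A}{\kappa m}.$$
Since $k\log m/p=\beta\sigma$, Lemma C.2 bounds the contribution to $M_p$ by $(1+C\beta\sigma)M_p(Y)$.

**Second term in (2):** Its norm is at most $24\beta\sigma B/\sqrt m$. Since $p\le m$, it contributes at most $C\beta\sigma B$.

**Third term in (2):** The map $y\mapsto y-S_\tau y$ is 1-Lipschitz and has coordinates bounded by $\tau$. The increments of this term therefore have squared norm at most
$$8\beta^2\big(\sigma^2\|y-y'\|^2+\tau^2\|z-z'\|^2\big).$$
Apply Lemma A.2(i) with the comparison process $\sqrt8\,\beta(\sigma\langle g,y\rangle+\tau\langle g',z\rangle)$. The contribution is at most $\sqrt8\,\beta(\sigma M_p(Y)+\tau A)$.

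Since $\tau A=\sigma B$, summing the three bounds proves the lemma. ∎

### C.3. Proof of Theorem 4.3(a)

Start from $H_0=\Lambda\mathbb B^{d_{\rm in}}$ and $V_0=\mathbb B^{d_{\rm in}}$. Using $W_\ell$ at step $\ell$, define
$$Z_\ell=H_{\ell-1}^+,\qquad H_\ell=\phi(Z_\ell),\qquad Y_\ell=V_{\ell-1}^+,\qquad V_\ell=\phi'(Z_\ell)\odot Y_\ell.$$
These sets depend only on $W_1,\dots,W_\ell$. The sets $H_\ell$ and $V_\ell$ contain all signals and tangent vectors of the lazy class at layer $\ell$.

**Step 1: Signals.** Lemma A.2(i) gives $M_p(H_\ell)\le M_p(Z_\ell)$. Iterating Lemma C.1 yields
$$\|M_p(Z_\ell)\|_{L^p}\le\sqrt{2p}\,\Lambda G.$$
Put $A=e\sqrt{2p}\,\Lambda G$. Let $E_\ell$ be the event that, for all $k\le\ell$:

- $M_p(Z_k)\le A$;
- $Z_k$ is $A$-flat;
- $Y_k$ is $M_p(V_{k-1})$-flat.

On $E_{\ell-1}$ we have $M_p(H_{\ell-1})\le A$. Markov's inequality and Lemma C.1, applied conditionally, therefore give $\mathbb P(E_L^c)\le3Le^{-p}$.

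**Step 2: Tangent vectors.** Set $\delta=C\beta\kappa A$, with $C$ from Lemma C.3. Lemmas C.1 and C.3 imply
$$\|\mathbf 1_{E_\ell}M_p(V_\ell)\|_{L^p}\le\big((1+\delta)\lambda+\delta\big)\,\|\mathbf 1_{E_{\ell-1}}M_p(V_{\ell-1})\|_{L^p}.$$
The factor is at most $\lambda e^{2\delta}$. Outside a further probability $e^{-p}$, we conclude that
$$M_p(V_L)\le e\sqrt{2p}\,Ge^{2\delta L}.$$

**Step 3: Output layer.** By Lemma A.2(iii) and concentration, outside probability $e^{-p}$,
$$K(\phi,\Lambda)\le M_1(V_L)+\big(\sqrt{d_{\rm out}}+\sqrt{2p}+R\big)\operatorname{rad}(V_L)\le12M_p(V_L).$$
Finally, $\kappa A=6e\sqrt2\,\Lambda G\sqrt{\log m/m}$, which gives the stated bound. ∎

### C.4. Proof of Theorem 4.3(b)

Now allow arbitrary gates. Put $V_0=\mathbb B^{d_{\rm in}}$ and $V_\ell=[-1,1]^m\odot V_{\ell-1}^+$, and set
$$r_\ell=\mathbb E\operatorname{rad}(V_\ell),\qquad w_\ell=\mathbb EM_1(V_\ell)/\sqrt m,\qquad a=\sqrt{2/\pi}.$$

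Lemma A.2(iii) with $U=\mathbb B^m$ gives
$$r_\ell\le(1+\varepsilon)r_{\ell-1}+w_{\ell-1}.$$
Next apply it conditionally on $g$, with $U=[-1,1]^m\odot g$. This set has radius $\|g\|$ and $M_1(U)=a\|g\|_1$. Averaging over $g$ gives
$$w_\ell\le w_{\ell-1}+(a^2+\varepsilon)r_{\ell-1}.$$

Consequently, $u_\ell=w_\ell+ar_\ell$ satisfies
$$u_\ell\le\gamma_+(1+\varepsilon/a)u_{\ell-1},\qquad u_0\le\gamma_+.$$
Since $d_{\rm out}\le m$, the same radius estimate at the output layer yields
$$\mathbb EK(\phi,\Lambda)\le\sqrt m\,\big((1+\varepsilon)r_L+w_L\big)\le\sqrt m\,(1+\varepsilon)u_L/a.$$
The claim follows from $\gamma_+/a<3$ and $1/a<2$. ∎

## D. Proof of Corollary 4.4

**(i)** If $m\le cm_*$ and $L$ is large, then $\log m\le3\log L$ and $\omega^{-1}\le c^{1/3}L/\log L$. Thus $n\le123c^{1/3}L+1$. Apply Theorem 4.1(b) with $\gamma=1.485$ and $c$ sufficiently small.

**(ii)** Here $\omega L\le\frac1{10}\log L$. Choose $p=R^2\min\{L^2,\omega^{-2}\}$. For large $L$, this satisfies the hypotheses of Theorem 4.3(a), and $(3L+2)e^{-p}\le e^{-L}$.

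Recall that $R^2/m=\omega^3$. If $\omega L\ge1$, then $G=e^{3.5\omega L}$. Otherwise, $G\le e^{3.5}$. In both cases,
$$G\le Ce^{3.5\omega L}\le CL^{0.35}.$$
Since $L\sqrt{\log m/m}=O(L^{-1/2}\log^2L)$, the exponent $C\beta\Lambda GL\sqrt{\log m/m}$ in Theorem 4.3(a) tends to zero. Together with $\sqrt p\le RL$, this proves (ii).

**(iii)** For $m\ge1000m_*$, use (ii). For smaller $m$, condition (W) gives $\varepsilon L\le R$. Theorem 4.3(b) then yields
$$\mathbb EK(\phi,\Lambda)\le C_*L^{3/2}\gamma_+^L.$$
Since $\gamma_+<1.8$, Markov's inequality completes the proof. ∎
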